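# Optimal Acceleration of Self-Play Preference Optimization for Heterogeneous Annotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative preference optimization aligns a language model through successive rounds of feedback. He, Yuan and Gu (2024) asked whether momentum can reduce the number of rounds, and obtained a constant-factor gain when some response is best against every opponent. We determine the optimal rate when feedback is pooled from annotators who are individually consistent but disagree, so that the pooled preference may be cyclic. Optimistic self-play has duality gap $\tilde O(1/T)$ after $T$ rounds, and the best algorithms for general zero-sum games have gap $\tilde O(T^{-3/2})$. We give a self-play algorithm with adaptive momentum that attains the Nesterov rate $\tilde O(1/T^2)$ for every such population. It needs no bound on the number of annotators and tolerates feedback errors of order $1/T^2$. With KL regularization of strength $\tau$, it converges linearly, and its round complexity scales as $\tau^{-1/2}$ rather than $\tau^{-1}$. We also prove an $\Omega(1/T^2)$ lower bound for all randomized algorithms. For mixtures of Bradley–Terry models with bounded rewards and constant coverage, the two bounds match up to a constant.

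## 1 Introduction

Reinforcement learning from human feedback (RLHF) is often run in rounds. Responses are drawn from the current model, annotators compare them, and the model is updated by a method such as DPO (Rafailov et al., 2023) or SPPO (Wu et al., 2024). Labels within a round can be collected in parallel, but the rounds are sequential. Their number is therefore a basic cost of alignment.

He et al. (2024) observed that this loop resembles the proximal point method and added a Nesterov extrapolation step to it. Under the Bradley–Terry (BT) model, their method APO improves the optimization error from $\tilde O(1/T)$ to $\tilde O((1-\alpha)/T)$, where $\alpha$ is the momentum parameter. The exponent of $T$ is unchanged. Their result for general preferences requires one response to be strictly best against every opponent.

In both settings, the exact win rates against a single policy already identify an optimal response. The number of rounds becomes a real obstacle when annotators disagree. Their pooled preference can then contain any pattern of cycles (McGarvey, 1953), and the target is a mixed policy, the von Neumann winner. Optimistic self-play approaches it at rate $\tilde O(1/T)$ (Zhang et al., 2025). The game solver of Karmarkar et al. (2026) gives $\tilde O(T^{-3/2})$, and this exponent is optimal for arbitrary zero-sum games (Kornowski and Shamir, 2026). This leaves the following question:

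> *Can learning from a population of annotators be accelerated to Nesterov's rate $1/T^2$?*

We show that it can, and that no faster rate is possible. Our contributions are as follows.

- We propose Accelerated Self-Play (ASP), which chooses its momentum coefficients by solving a game built from earlier feedback. Its duality gap is $\tilde O(1/T^2)$ for every population of rankings, BT models or strongly stochastically transitive annotators (Theorem 4.2). The size of the response set enters only through KL divergences to the reference policy.
- With restarts, ASP reaches KL divergence $\epsilon$ from the $\tau$-regularized Nash policy in $\tilde O(\tau^{-1/2}\log(1/\epsilon))$ rounds (Theorem 4.4). No sub-optimality gap assumption is needed.
- Every randomized algorithm has gap $\Omega(1/T^2)$ on some mixture of BT models with rewards in $[-1,1]$ (Theorem 4.6). Hence the exponents of $T$ and $\tau$ are both optimal.

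**Notation.** Logarithms, products, quotients, maxima and inequalities of vectors are taken entrywise. We write $x_+=\max\{x,0\}$ and $\mathrm{unit}(x)=x/\|x\|_2$, with $\mathrm{unit}(0)=0$. The factorization norm $\gamma_2(X)$ is the least $g$ such that $X(y,y')=\langle f_y,h_{y'}\rangle$ for some vectors with $\|f_y\|_2^2,\|h_{y'}\|_2^2\le g$. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\tilde O$ also hides logarithms and KL divergences to the reference policy.

## 2 Preliminaries

Policies are tabular. Different prompts can be treated in parallel in the same rounds, so we fix one prompt and omit it. Let $\mathcal Y$ be a finite set of responses, $\Delta$ the set of distributions on $\mathcal Y$, and $\pi_{\rm ref}\in\Delta$ a reference policy with full support. A preference satisfies $\mathbb P(y\succ y')+\mathbb P(y'\succ y)=1$. Its *margin matrix*

$$A(y,y')=\mathbb P(y\succ y')-\mathbb P(y'\succ y)$$

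is skew-symmetric with entries in $[-1,1]$. A policy $u$ beats a policy $\pi$ with probability $(1+\langle u,A\pi\rangle)/2$. The *duality gap* of $\pi$ is $\max_{u\in\Delta}\langle u,A\pi\rangle$.

A *von Neumann winner* is a policy $\pi^*_0$ with $A\pi_0^*\le0$ (Fishburn, 1984; Dudík et al., 2015). For $\tau>0$, the *regularized Nash policy* $\pi^*_\tau$ is the unique solution of $\pi\propto\pi_{\rm ref}\exp(A\pi/\tau)$ (Munos et al., 2023).

**Feedback model.** In one *round*, the learner submits a policy $\pi$ and receives a vector $r(\pi)$ with

$$\|r(\pi)-A\pi\|_\infty\le\varepsilon_0 .$$

The errors may be adversarial. With $\varepsilon_0=0$, this is the information in one exact SPPO update at a policy of full support. Indeed, that update returns $\pi^+\propto\pi\exp(\mathbb P(\cdot\succ\pi)/\beta)$. Its reparameterized reward $\beta\log(\pi^+/\pi)$ is $A\pi/2$ plus a constant, and $\langle\pi,A\pi\rangle=0$ determines the constant.

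For a signed vector $v$, we submit its normalized positive and negative parts. This takes at most two rounds and gives a vector $r(v)$ with $\|r(v)-Av\|_\infty\le\varepsilon_0\|v\|_1$.

## 3 Accelerated Self-Play

### 3.1 The Extrapolation Step

The proximal point step from a policy $w$ solves $z\propto w\exp(\eta Az)$. After $T$ such steps the gap is $\tilde O(1/(\eta T))$. The step is implicit, however, and optimistic methods approximate it only for constant $\eta$. We will approximate it for $\eta$ of order $T$.

The algorithm stores three objects besides $w$:

- an *envelope* $D\in\mathbb R_{>0}^{\mathcal Y}$, which is a running maximum of past policies;
- a matrix $V$ whose columns are directions queried earlier;
- the matrix $R\approx AV$ of the corresponding answers.

It maintains $\Sigma:=\mathrm{diag}(D)-VV^\top\succeq0$. Given a radius $\delta>0$, a move is described by a triple $\zeta=(c,a,b)$, where $a,b\in\mathbb R^{\mathcal Y}$ and $c$ has one entry per column of $V$. Set

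$$\rho=\Sigma^{1/2}a+b,\qquad \Gamma\zeta=Vc+\rho,\qquad \|\zeta\|^2=\|c\|_2^2+\|a\|_2^2+\|b\|_1^2/\delta^2 .$$

The effect of $Vc$ on the win rates is already known, while that of $\rho$ is not. The term $b$ allows large relative changes on rare responses. Define the skew-symmetric bilinear form

$$B(\zeta',\zeta)=\langle\rho'+\tfrac12Vc',Rc\rangle-\langle\rho+\tfrac12Vc,Rc'\rangle .$$

If $R=AV$, then

$$B(\zeta',\zeta)=\langle\Gamma\zeta',A\Gamma\zeta\rangle-\langle\rho',A\rho\rangle. \tag{1}$$

So $B$ omits only the interaction between two unexplored directions.

Let $g^0=r(w)$ and $\lambda=1/200$. For a step size $s\ge0$ and $z=w+\Gamma\zeta$, put

$$f_s(\zeta)=\mathrm{KL}(z\|w)+s\tau\,\mathrm{KL}(z\|\pi_{\rm ref})+\tfrac\lambda2\|\zeta\|^2-s\langle\Gamma\zeta,g^0\rangle,$$

with $f_s(\zeta)=+\infty$ if $z\notin\Delta$. The extrapolation step finds $\zeta$ such that

$$\zeta\in\arg\min_{\zeta'}\ \{f_s(\zeta')-sB(\zeta',\zeta)\}. \tag{2}$$

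This is a symmetric equilibrium of a convex-concave game with known data, so solving it takes no further rounds.

When $\tau=0$, the optimality condition in $b$ gives $z\propto w\exp(sg^0+sRc+h)$ with $\|h\|_\infty=\lambda\|b\|_1/\delta^2$. Here $sg^0$ is the ordinary self-play step and $h$ is a correction. The term $sRc$ is the momentum. As in APO, it is a linear combination of earlier reparameterized rewards, but its coefficients now depend on the data.

### 3.2 The Algorithm

**Algorithm 1: ASP.**

*Input:* a policy $\pi_0$ with full support, a budget $T\ge8$, and parameters $L>0$, $\gamma\ge1$, $\tau\ge0$. Set

$$K=\lfloor T/8\rfloor,\qquad \bar L=\max\{L,1\},\qquad \delta^2=\frac{16L}K,\qquad \eta=\frac{K}{10^6\gamma\bar L}.$$

Start with $w_1=D_1=\pi_0$ and with $V,R$ empty. For $t=1,\dots,K$:

1. *Extrapolate.* Query $w_t$. Find $\eta_t\in(0,\eta]$ and a solution $\zeta=(c,a,b)$ of (2) with $s=\eta_t$, such that $z_t=w_t+\Gamma\zeta$ satisfies $\mathrm{KL}(z_t\|w_t)\le\delta^2$, with equality if $\eta_t<\eta$.
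2. *Update.* Set $g_t=r(z_t)-\tau\log(z_t/\pi_{\rm ref})$ and $w_t^+\propto w_t\exp(\eta_tg_t)$.
3. If $\mathrm{KL}(z_t\|w_t^+)\le\delta^2/4$, *accept*. Set
$$D_{t+1}=\max\{D_t,w_t^+\},\qquad w_{t+1}\propto w_t^+-\tfrac12(w_t^+-D_t)_+ .$$
4. Otherwise *reject*. Set $w_{t+1}=w_t$ and $D_{t+1}=D_t$. Query $e=r(\rho)$ and form
$$v_t=\Sigma^{1/2}\mathrm{unit}(a),\qquad v_t'=\Sigma^{1/2}\mathrm{unit}(\Sigma^{1/2}e).$$
Append $v_t/\sqrt2$ and $v_t'/\sqrt2$ to $V$. Append $r(v_t)/\sqrt2$ and $r(v_t')/\sqrt2$ to $R$.

*Output:* $\bar\pi=\sum_{t\in\mathsf{Acc}}\eta_tz_t/\sum_{t\in\mathsf{Acc}}\eta_t$, where $\mathsf{Acc}$ is the set of accepted iterations.

An iteration takes at most eight rounds, so the algorithm takes at most $T$.

Step 3 halves the amount by which a response exceeds its previous record. This keeps the total mass of the envelope at $O(\bar L)$. All directions explored in Step 4 must fit under the envelope, because $VV^\top\preceq\mathrm{diag}(D)$. Together these facts limit the number of rejections.

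## 4 Theoretical Analysis

We first describe the preferences that populations generate.

**Assumption 4.1 (Population preference).** There are random functions $F,G:\mathcal Y\to\mathbb R$, with any joint law, such that $\mathbb P(y\succ y')=\Pr[F(y)>G(y')]$ for all $y\ne y'$.

This class is closed under mixtures. Taking $F=G$ gives every distribution over rankings. In particular it gives the BT model, where $F$ is the reward plus independent Gumbel noise.

The class also contains every strongly stochastically transitive preference. For such a preference, the responses can be ordered so that $\mathbb P(y_i\succ y_j)$ is nonincreasing in $i$. Draw $U$ uniformly from $[0,1]$, and take $F(y_i)=-i$ and $G(y_j)=-\tfrac12-|\{i:\mathbb P(y_i\succ y_j)>U\}|$.

We consider three cases, which differ in the choice of $\gamma$.

| Case | Preferences | Parameter |
|---|---|---|
| (a) | Assumption 4.1 | $\gamma=2\lceil\log_2T\rceil$ |
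| (b) | Bounded factorization norm | any $\gamma\ge\max\{1,\gamma_2(A)\}$ |
| (c) | Arbitrary | $\gamma=\sqrt T$ |

Mixtures of BT models with rewards in $[-1,1]$ fall under (b) with $\gamma=4/3$. To see this, take one annotator with reward $r^*$ and let $x_y=\tanh(r^*(y)/2)$, so that $|x_y|\le1/2$. Then

$$A(y,y')=\frac{x_y-x_{y'}}{1-x_yx_{y'}}=\sum_{k\ge0}\big(x_y^{k+1}x_{y'}^k-x_y^kx_{y'}^{k+1}\big).$$

The triangle inequality gives $\gamma_2(A)\le4/3$, and this bound is preserved by mixtures.

**Theorem 4.2 (Accelerated rate).** *Let $L\ge\max\{1,\mathrm{KL}(\pi_0^*\|\pi_{\rm ref})\}$ for some von Neumann winner $\pi_0^*$. In any of the cases (a)–(c), run ASP with $\pi_0=\pi_{\rm ref}$ and $\tau=0$. If $\varepsilon_0\le\gamma/T^2$, then every policy $u$ satisfies*

$$\langle u,A\bar\pi\rangle\le O\left(\frac{\gamma L\,\big(L+\mathrm{KL}(u\|\pi_{\rm ref})\big)}{T^2}\right).$$

*In particular, under Assumption 4.1 and with $L=\max\{1,\log(1/\min_y\pi_{\rm ref}(y))\}$, the duality gap is $O(L^2\log T/T^2)$.*

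**Remark 4.3.** Neither the number of annotators nor the range of their rewards enters case (a). Feedback errors do not accumulate: each round only needs accuracy of the order $\gamma/T^2$ that appears in the final bound. Case (c) recovers the exponent $3/2$ of Karmarkar et al. (2026), with no factor of $\log T$.

We next consider convergence of the policy itself.

**Theorem 4.4 (Accelerated linear convergence).** *Let $\tau\in(0,1]$, $\epsilon\in(0,1/2]$ and $L\ge\max\{1,\mathrm{KL}(\pi^*_\tau\|\pi_{\rm ref})\}$. Suppose that $\varepsilon_0\le c_0\tau\min\{\epsilon,1/L\}$ for a sufficiently small absolute constant $c_0$. Then ASP with restarts returns a policy $\bar\pi$ with $\mathrm{KL}(\pi_\tau^*\|\bar\pi)\le\epsilon$ after*

$$O\Big(\sqrt{\Lambda/\tau}\,\big(\sqrt L+\log(1/\epsilon)\big)\Big)$$

*rounds, where $\Lambda=\log(2L/\tau)$ in case (a) and $\Lambda=\gamma$ in case (b).*

**Remark 4.5.** By Pinsker's inequality, the total variation distance also decreases geometrically. The corresponding guarantees for extragradient and optimistic updates are of order $\tau^{-1}\log(1/\epsilon)$ (Cen et al., 2021; Zhou et al., 2025). Theorem 4.4 gives the square-root improvement familiar from strongly convex minimization.

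The last theorem shows that these rates cannot be improved.

**Theorem 4.6 (Lower bound).** *There is an absolute constant $c_1>0$ with the following property. For each $T\ge1$ there is a set of $O(T^2)$ responses, with $\pi_{\rm ref}$ uniform, such that every randomized algorithm using $T$ exact rounds has an instance on which:*

1. *the preference is a mixture of BT models with rewards in $[-1,1]$;*
2. *some von Neumann winner satisfies $\pi_0^*\le2\pi_{\rm ref}$;*
3. *with probability at least $2/3$, the output satisfies $\max_{u\in\Delta,\,u\le2\pi_{\rm ref}}\langle u,A\bar\pi\rangle\ge c_1/T^2$.*

*If the first requirement is dropped, the bound becomes $c_1T^{-3/2}/\sqrt{\log(2T)}$.*

**Remark 4.7.** For instances satisfying requirements 1 and 2, and opponents $u\le2\pi_{\rm ref}$, Theorem 4.2 with $L=1$ and $\gamma=4/3$ gives $O(1/T^2)$. The minimax rate on this class is therefore $\Theta(1/T^2)$. The last statement of Theorem 4.6 has the exponent already known for general zero-sum games. We include it to separate populations from arbitrary preferences within one model.

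**Remark 4.8.** The factor $\tau^{-1/2}$ is also necessary. The fixed-point equation of $\pi_\tau^*$ gives

$$\langle u,A\pi_\tau^*\rangle\le\tau\,\mathrm{KL}(u\|\pi_{\rm ref})-\tau\,\mathrm{KL}(\pi_\tau^*\|\pi_{\rm ref}).$$

On the instances above, taking $u=\pi_0^*$ shows that $L=1$ is admissible. If $\mathrm{KL}(\pi^*_\tau\|\bar\pi)\le\tau^2$, Pinsker's inequality gives $\langle u,A\bar\pi\rangle\le3\tau$ for all $u\le2\pi_{\rm ref}$. This requires $\Omega(\tau^{-1/2})$ rounds.

## 5 Conclusions and Future Work

Self-play with adaptive momentum attains the rate $\tilde O(1/T^2)$ whenever feedback comes from a population of individually consistent annotators, and the exponent is optimal. Pooling destroys transitivity, but it preserves enough structure to make alignment strictly easier than solving an arbitrary zero-sum game.

**Limitation.** The results count rounds for tabular policies, and we report no experiments. We do not claim savings in labels or computation. Direct sampling implements a round with $\tilde O(|\mathcal Y|/\varepsilon_0^2)$ comparisons, and the analysis assumes that Step 1 is solved exactly. The constants are not optimized. Three questions remain open: the optimal dependence on $L$, whether the factor $\log T$ in case (a) is needed, and whether mean-square feedback accuracy suffices.

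## Appendix A Related Work

### A.1 Reinforcement Learning from Human Feedback

Munos et al. (2023) formulated alignment with general preferences as a regularized game. SPPO has duality gap $\tilde O(T^{-1/2})$ (Wu et al., 2024), which optimism improves to $\tilde O(1/T)$ (Zhang et al., 2025). Zhou et al. (2025) and Tiapkin et al. (2025) study extragradient and proximal methods for the regularized game. These analyses allow arbitrary preferences and do not use the population behind them. The question of acceleration, and the view of momentum as a combination of past reparameterized rewards, come from He et al. (2024).

### A.2 Accelerated Optimization and Matrix Games

The $\tilde O(1/T)$ rate for matrix games is due to Nemirovski (2004) and Nesterov (2005). Karmarkar et al. (2025, 2026) improved it to $\tilde O(T^{-9/8})$ and then to $\tilde O(T^{-3/2})$. Kornowski and Shamir (2026) give a matching deterministic lower bound, and Wu and Fang (2026) give lower bounds for randomized algorithms. Smoothness relative to entropy does not by itself permit acceleration (Aguirre and Ostrovskii, 2026).

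The papers of Karmarkar et al. are the closest to ours, and we borrow two ideas from them. One is to choose the step size by the distance moved. The other is their "smooth-until-proven-guilty" principle, under which a failed step improves a low-rank model of the matrix. Their analysis of simplex games uses a Frobenius-norm potential, and the later paper controls the changing local geometry with several proximal centers. We use the envelope update and the game (2), which let us charge failed steps to the factorization norm.

Several other ingredients have classical precedents. Fitting momentum coefficients to past evaluations goes back to Anderson (1965). Spectral decay is known to speed up Krylov methods in Euclidean geometry (Axelsson and Lindskog, 1986). The logarithmic factorization norm of triangular matrices is classical (Kwapień and Pełczyński, 1970), and Hazan et al. (2012) used related decompositions to learn rankings. Our lower bound conditions a random matrix on adaptive queries, in the spirit of Braverman et al. (2020).

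## Appendix B Proof of Main Results

### B.1 Proof of Theorem 4.2

We analyze one run of ASP with general $\pi_0$, $L>0$ and $\tau\ge0$, since Theorem 4.4 needs this as well. Throughout the analysis of a run, assume that

$$\mathrm{KL}(\pi_\tau^*\|\pi_0)\le L,\qquad \varepsilon_0\le\gamma\min\{L,1\}/K^2. \tag{3}$$

The second condition is equivalent to

$$\eta\varepsilon_0\le10^{-6}\min\{L,1\}/(K\bar L). \tag{4}$$

Define $\Phi(u,z)=\langle u-z,\,Az-\tau\log(z/\pi_{\rm ref})\rangle$. For every policy $z$ of full support,

$$\Phi(\pi_\tau^*,z)\ge\tau\,\mathrm{KL}(\pi_\tau^*\|z)\ge0. \tag{5}$$

For $\tau=0$, the left side is $-\langle z,A\pi_0^*\rangle\ge0$. For $\tau>0$, the vector $A\pi^*_\tau-\tau\log(\pi_\tau^*/\pi_{\rm ref})$ is constant. Subtracting it and using skew-symmetry shows that the left side is $\tau\langle\pi_\tau^*-z,\log(\pi_\tau^*/z)\rangle$, which gives (5).

The proof uses four lemmas. The first shows that the algorithm is well defined.

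**Lemma B.1.** *In every iteration, $\Sigma\succeq0$, $0<w_t\le2D_t$, and Step 1 has a solution. For any such solution, $z_t>0$, and there are $\nu\in\mathbb R$ and $j\in\partial(\frac12\|\cdot\|^2)(\zeta)$ such that, for all $\zeta'$,*

$$\eta_t\langle\Gamma\zeta',g^0\rangle+\eta_tB(\zeta',\zeta)=\Big\langle\Gamma\zeta',\log\frac{z_t}{w_t}+\eta_t\tau\log\frac{z_t}{\pi_{\rm ref}}+\nu\mathbf 1\Big\rangle+\lambda\langle j,\zeta'\rangle. \tag{6}$$

The second controls the accepted iterations and the envelope.

**Lemma B.2.** *The mass $M=\|D_{K+1}\|_1$ is at most $32\bar L$. At most $3K/8$ accepted iterations have $\eta_t<\eta$. Every policy $u$ satisfies*

$$\sum_{t\in\mathsf{Acc}}\eta_t\Phi(u,z_t)\le\tfrac32\mathrm{KL}(u\|\pi_0)+\tfrac92L .$$

The last two concern the set $\mathsf{Rej}$ of rejected iterations. For $t\in\mathsf{Rej}$, let

$$\kappa_t=|\langle v_t',Av_t\rangle|+\delta\|Av_t\|_\infty+\delta\|Av_t'\|_\infty+\delta^2 .$$

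**Lemma B.3.** *Every $t\in\mathsf{Rej}$ satisfies $\kappa_t>1/(800\eta)$.*

**Lemma B.4.** *In each of the cases (a)–(c), $\sum_{t\in\mathsf{Rej}}\kappa_t\le126\gamma\bar L$.*

*Proof of Theorem 4.2.* Lemmas B.3 and B.4 give $|\mathsf{Rej}|\le800\cdot126\,\eta\gamma\bar L\le K/8$. By Lemma B.2, at least $K/2$ iterations are therefore accepted with $\eta_t=\eta$. Hence $\sum_{t\in\mathsf{Acc}}\eta_t\ge\eta K/2$, and every run satisfying (3) obeys

$$\frac{\sum_{t\in\mathsf{Acc}}\eta_t\Phi(u,z_t)}{\sum_{t\in\mathsf{Acc}}\eta_t}\le\frac{10^6\gamma\bar L\,\big(3\,\mathrm{KL}(u\|\pi_0)+9L\big)}{K^2}. \tag{7}$$

Under the hypotheses of the theorem, (3) holds, $\bar L=L$, and the left side equals $\langle u,A\bar\pi\rangle$. Since $K\ge T/16$, the first claim follows. The second follows from $\mathrm{KL}(u\|\pi_{\rm ref})\le\log(1/\min_y\pi_{\rm ref}(y))$. ∎

### B.2 Proof of Theorem 4.4

Use stages $i=0,\dots,\lceil\log_2(L/\epsilon)\rceil-1$. Stage $i$ runs ASP with parameter $L_i=2^{-i}L$ and budget $8K_i$. It starts from the preceding output, or from $\pi_{\rm ref}$ if $i=0$. Let $\gamma(K)$ be the value of $\gamma$ for budget $8K$, and let $K_i$ be the least positive integer with

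$$K_i^2\ge24\cdot10^6\,\gamma(K_i)\bar L_i/\tau .$$

By minimality, $K_i^2=O(\gamma(K_i)\bar L_i/\tau)$. In case (a), this implies $\gamma(K_i)=O(\log(2L/\tau))$. Since $\epsilon\le L_i\le L$, we also have

$$\gamma(K_i)\min\{L_i,1\}/K_i^2=\Omega(\tau\min\{\epsilon,1/L\}).$$

Thus the accuracy condition in (3) holds at every stage when $c_0$ is small enough.

Suppose that stage $i$ starts with $\mathrm{KL}(\pi^*_\tau\|\pi_0)\le L_i$. By convexity of KL, (5) and (7), its output satisfies

$$\mathrm{KL}(\pi_\tau^*\|\bar\pi)\le\frac{12\cdot10^6\,\gamma(K_i)\bar L_iL_i}{\tau K_i^2}\le\frac{L_i}2 .$$

By induction, the final divergence is at most $\epsilon$. The number of rounds is $8\sum_iK_i=O(\sqrt{\Lambda/\tau}\sum_i\bar L_i^{1/2})$, and $\sum_i\bar L_i^{1/2}=O(\sqrt L+\log(1/\epsilon))$. ∎

### B.3 Proof of Theorem 4.6

We need two lemmas. Call a skew-symmetric matrix *standard Gaussian* if its entries above the diagonal are independent $N(0,1)$ variables.

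**Lemma B.5.** *Every skew-symmetric $A$ with $\gamma_2(A)\le1/40$ is the margin matrix of a mixture of BT models with rewards in $[-1,1]$.*

**Lemma B.6.** *Let $d=52(T+1)$ and $\sigma>0$, and let $J$ be a standard Gaussian skew-symmetric $d\times d$ matrix. Suppose that an algorithm computes $T$ adaptive products with $J$ and outputs $p\in\mathbb R^d$. Then, with probability at least $0.82$,*

$$\|Jp+\sigma e_1\|_2\ge\sigma/(10\sqrt{d+1}).$$

*Proof of Theorem 4.6.* Let $d=52(T+1)$ and $\sigma=1/40$.

*Responses.* There is a list of $O(d^2)$ vectors in $\{\pm1\}^d$ whose coordinates, under the uniform distribution on the list, are unbiased and four-wise independent (Alon et al., 1986). Append their negatives, and index the resulting list as $(\phi_y)_{y\in\mathcal Y}$. Write $p_\pi=\sum_y\pi(y)\phi_y$.

For a unit vector $f$, let $X(y)=\langle\phi_y,f\rangle$. Under $\pi_{\rm ref}$ we have $\mathbb EX^2=1$ and $\mathbb EX^4\le3$, so Hölder's inequality gives $\mathbb E|X|\ge1/\sqrt3$. By symmetry, $u=\pi_{\rm ref}(1+\mathrm{sign}\,X)$ is a policy. It satisfies $\langle p_u,f\rangle=\mathbb E|X|\ge1/2$. Therefore the compact convex set $\{p_u:u\in\Delta,\ u\le2\pi_{\rm ref}\}$ contains the Euclidean ball of radius $1/2$.

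*Preferences.* Draw $J$ as in Lemma B.6. With $\mu=1/(240d^{3/2})$, set

$$A(y,y')=\mu\big(\phi_y^\top J\phi_{y'}+\sigma\phi_y(1)-\sigma\phi_{y'}(1)\big).$$

We can write $J=(Z-Z^\top)/\sqrt2$, where $Z$ has independent standard Gaussian entries. The standard estimate $\Pr[\|Z\|_{\rm op}>3\sqrt d]\le e^{-d/2}$ shows that $\|J\|_{\rm op}\le5\sqrt d$ with probability at least $0.99$. On this event, $\gamma_2(A)\le\mu(5d^{3/2}+2\sigma)\le1/40$. Lemma B.5 then gives requirement 1.

*The winner.* Since $d$ is even, $J$ is almost surely invertible. Deleting its first row and column leaves a skew-symmetric matrix of odd order. That matrix has a unit null vector $n$, independent of the first row of $J$. Hence $J(0,n)^\top$ is a standard Gaussian multiple of $e_1$, and $\|J^{-1}e_1\|_2\le10$ with probability at least $0.92$.

On this event, $p^*=-\sigma J^{-1}e_1$ has norm at most $1/4$, and

$$A(y,y')=\mu(\phi_y-p^*)^\top J(\phi_{y'}-p^*).$$

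Choose $\pi_0^*\le2\pi_{\rm ref}$ with $p_{\pi_0^*}=p^*$. Then $A\pi_0^*=0$, which gives requirement 2. Moreover, every policy $\pi$ satisfies

$$\max_{u\le2\pi_{\rm ref}}\langle u,A\pi\rangle=\mu\max_{u\le2\pi_{\rm ref}}\langle p_u-p^*,Jp_\pi+\sigma e_1\rangle\ge\frac\mu4\|Jp_\pi+\sigma e_1\|_2. \tag{8}$$

*Conclusion.* A round at $\pi$ can be simulated with the single product $Jp_\pi$. Extend the algorithm arbitrarily to answers that no valid preference produces, and apply Lemma B.6 to $p_{\bar\pi}$. With probability at least $1-0.01-0.08-0.18>2/3$, both events above hold and (8) is at least

$$\mu\sigma/(40\sqrt{d+1})=\Omega(T^{-2}).$$

By Fubini's theorem, some fixed $J$ satisfying both events meets requirement 3.

For the last statement, each $\phi_y^\top J\phi_{y'}$ is a centered Gaussian with variance at most $d^2$. With probability at least $0.99$, all of them are $O(d\sqrt{\log d})$ in absolute value. We may then take $\mu=\Omega(1/(d\sqrt{\log d}))$ while keeping the entries of $A$ in $[-1,1]$. The rest of the argument is unchanged. ∎

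## Appendix C Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

A rejection subtracts $(v_tv_t^\top+v_t'v_t'^\top)/2$ from $\Sigma$. Both $v_tv_t^\top$ and $v_t'v_t'^\top$ are at most $\Sigma$ in the semidefinite order, so $\Sigma$ stays positive semidefinite. An acceptance only increases $D$. The normalizing constant in Step 3 is at least $1/2$, so $0<w_{t+1}\le2w_t^+\le2D_{t+1}$. This proves the invariants.

Write $B(\zeta',\zeta)=\langle\zeta',\mathbf B\zeta\rangle$ with $\mathbf B$ skew-symmetric. Problem (2) is the inclusion $0\in\partial f_s(\zeta)-s\mathbf B\zeta$. This operator is maximal monotone, since it is the sum of the subdifferential of a closed proper convex function and a monotone linear map. It is coercive, since each of its values at $\zeta$ has inner product with $\zeta$ at least $f_s(\zeta)-f_s(0)$, which grows quadratically. A coercive maximal monotone operator is onto (Rockafellar, 1970), so (2) has a solution.

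The map $\Gamma$ is onto and the norm is finite everywhere, so the subdifferential sum and chain rules apply. As a function on $\Delta$, the KL divergence has no subgradient at a policy with a zero entry. Hence $z>0$, and the inclusion is (6) with $s$ in place of $\eta_t$.

It remains to find $\eta_t$. Subtract the conditions (6) for two solutions $\zeta,\tilde\zeta$ at the same $s$, and take $\zeta'=\zeta-\tilde\zeta$. By skew-symmetry and monotonicity of subgradients, $\langle z-\tilde z,\log(z/\tilde z)\rangle\le0$. So the policy $z=z(s)$ is unique.

Comparing with $\zeta'=0$ in (2) gives $f_s(\zeta)\le f_s(0)$, so solutions are bounded uniformly over $s\in[0,\eta]$. Limits of solutions are solutions, because $f_s(\zeta)$ is jointly continuous on its closed domain. Thus $z(s)$ is continuous, and $z(0)=w_t$. If $\mathrm{KL}(z(\eta)\|w_t)\le\delta^2$, take $\eta_t=\eta$. Otherwise use the intermediate value theorem. ∎

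### C.2 Proof of Lemma B.2

Fix an accepted iteration, and let

$$m_t=\|(w_t^+-D_t)_+\|_1=\|D_{t+1}\|_1-\|D_t\|_1 .$$

The normalizing constant in Step 3 is $1-m_t/2\le e^{-m_t/2}$. On coordinates where $w_t^+>D_t$, the unnormalized weight is $(w_t^++D_t)/2\ge\sqrt{w_t^+D_t}$. Elsewhere it is $w_t^+$. In both cases,

$$\log w_{t+1}\ge\log w_t^+-\tfrac12\log(D_{t+1}/D_t)+m_t/2 .$$

The definition of $w_t^+$ gives

$$\log w_t^+=\log w_t+\eta_t\big(g_t-\langle z_t,g_t\rangle\big)+\mathrm{KL}(z_t\|w_t)-\mathrm{KL}(z_t\|w_t^+).$$

Pair these relations with $u$, apply the acceptance test, and sum. Rejections change neither $w$ nor $D$, so the sum telescopes:

$$\sum_{t\in\mathsf{Acc}}\Big[\eta_t\langle u-z_t,g_t\rangle+\mathrm{KL}(z_t\|w_t)-\frac{\delta^2}4\Big]+\frac{M-1}2\le\Big\langle u,\log\frac{w_{K+1}}{\pi_0}+\frac12\log\frac{D_{K+1}}{\pi_0}\Big\rangle .$$

Every policy $p>0$ satisfies $\langle u,\log(p/\pi_0)\rangle\le\mathrm{KL}(u\|\pi_0)$. Applying this to $w_{K+1}$ and $D_{K+1}/M$ bounds the right side by $\frac32\mathrm{KL}(u\|\pi_0)+\frac12\log M$.

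On the left, $\langle u-z_t,g_t\rangle\ge\Phi(u,z_t)-2\varepsilon_0$. Also $K\delta^2/4=4L$, and $2K\eta\varepsilon_0\le L/2$ by (4). Therefore

$$\sum_{t\in\mathsf{Acc}}\big[\eta_t\Phi(u,z_t)+\mathrm{KL}(z_t\|w_t)\big]+\frac{M-1-\log M}2\le\frac32\mathrm{KL}(u\|\pi_0)+\frac92L .$$

Since $M-1-\log M\ge0$, this proves the last claim.

Now take $u=\pi_\tau^*$. Every term on the left is nonnegative by (5), and the right side is at most $6L$. Each accepted iteration with $\eta_t<\eta$ contributes at least $\delta^2$, so there are at most $6L/\delta^2=3K/8$ of them. Finally, $\log M\le M/2$ gives $M\le24L+2\le32\bar L$. ∎

### C.3 Proof of Lemma B.3

Fix $t\in\mathsf{Rej}$ and drop the index $t$, except on $\eta_t$. We use the following decomposition.

**Lemma C.1.** *Suppose that $w\le2D$ and $\mathrm{KL}(z\|w)\le\delta^2$. Then $S=\{y:z(y)>4w(y)\}$ satisfies $z(S)\le4\delta^2$. Moreover, $z-w=\Gamma\zeta^\circ$ for some $\zeta^\circ$ with $\|\zeta^\circ\|\le5\delta$.*

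Suppose for a contradiction that $\eta\kappa\le1/800=\lambda/4$. We show that the acceptance test passes.

*Step 1: norms.* Let $\|\cdot\|_*$ be the dual of the norm on triples. Since $VV^\top+\Sigma=\mathrm{diag}(D)$,

$$\|\Gamma^\top x\|_*^2=\langle D,x^2\rangle+\delta^2\|x\|_\infty^2 . \tag{9}$$

By Lemma B.2, $\|D\|_1+\delta^2\le48\bar L$. Duality then gives $\|\Gamma\zeta'\|_1\le7\sqrt{\bar L}\|\zeta'\|$ for all $\zeta'$. The same bound holds for $\rho'=\Gamma(0,a',b')$ and for $\rho'+Vc'/2=\Gamma(c'/2,a',b')$. It also shows that $v'$ and every column of $V$ have $\ell_1$ norm at most $7\sqrt{\bar L}$.

There are at most $2K$ columns, so $\|(R-AV)c'\|_\infty\le10\varepsilon_0\sqrt{K\bar L}\,\|c'\|_2$. Hence (1) holds up to an error of at most

$$140\,\varepsilon_0\bar L\sqrt K\,\|\zeta\|\|\zeta'\|. \tag{10}$$

*Step 2: the omitted interaction.* We have $\rho=\|a\|_2v+b$ and $\|b\|_1\le\delta\|\zeta\|$. Since $A$ is skew-symmetric with entries in $[-1,1]$,

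$$\|A\rho\|_\infty\le(\|Av\|_\infty+\delta)\|\zeta\|,\qquad|\langle v',A\rho\rangle|\le\big(|\langle v',Av\rangle|+\delta\|Av'\|_\infty\big)\|\zeta\| .$$

The definition of $v'$ gives $\|\Sigma^{1/2}e\|_2=\langle v',e\rangle$. Also $\|e-A\rho\|_\infty\le7\varepsilon_0\sqrt{\bar L}\|\zeta\|$, and $\|\Sigma^{1/2}x\|_2\le7\sqrt{\bar L}\|x\|_\infty$ for all $x$. It follows that

$$\|\Sigma^{1/2}A\rho\|_2\le|\langle v',A\rho\rangle|+98\,\varepsilon_0\bar L\|\zeta\| .$$

Consequently, for every $\zeta'$,

$$|\langle\rho',A\rho\rangle|\le\big(\|\Sigma^{1/2}A\rho\|_2+\delta\|A\rho\|_\infty\big)\|\zeta'\|\le(\kappa+98\,\varepsilon_0\bar L)\|\zeta\|\|\zeta'\|. \tag{11}$$

Define the linear functional $\mathcal E(\zeta')=\langle\Gamma\zeta',Az-g^0\rangle-B(\zeta',\zeta)$. Using $z=w+\Gamma\zeta$, (10) and (11), we obtain

$$\|\mathcal E\|_*\le\big(\kappa+240\,\varepsilon_0\bar L\sqrt K\big)\|\zeta\|+7\varepsilon_0\sqrt{\bar L}.$$

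By (4), $240\,\eta\varepsilon_0\bar L\sqrt K\le\lambda/4$ and $7\eta\varepsilon_0\sqrt{\bar L}\le0.01\sqrt{L/K}=\lambda\delta/2$. Thus

$$\eta_t\|\mathcal E\|_*\le\tfrac\lambda2(\|\zeta\|+\delta). \tag{12}$$

*Step 3: the residual of the proximal step.* With $\nu$ and $j$ from Lemma B.1, set

$$\xi=\eta_t\big(Az-\tau\log(z/\pi_{\rm ref})\big)-\log(z/w)-\nu\mathbf 1 .$$

Equation (6) becomes

$$\Gamma^\top\xi=\lambda j+\eta_t\mathcal E. \tag{13}$$

As a subgradient of half the squared norm, $j$ satisfies $\langle j,\zeta\rangle=\|\zeta\|^2$ and $\|j\|_*=\|\zeta\|$.

Take $\zeta^\circ$ from Lemma C.1 and apply (13) to $\zeta-\zeta^\circ$, which lies in the kernel of $\Gamma$. With $k=\|\zeta\|/\delta$, inequality (12) gives

$$k^2-5k\le\tfrac12(k+1)(k+5).$$

Hence $k\le17$. Now (12) and (13) give $\|\Gamma^\top\xi\|_*\le26\lambda\delta=0.13\delta$, so $\|\xi\|_\infty\le0.13$ by (9). Since $z\le8D$ outside $S$ and $z(S)\le4\delta^2$,

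$$\langle z,\xi^2\rangle\le8\langle D,\xi^2\rangle+4\delta^2\|\xi\|_\infty^2\le8\|\Gamma^\top\xi\|_*^2\le0.14\,\delta^2 .$$

*Step 4: the test.* We have $w^+\propto z\exp(\xi+\eta_t(r(z)-Az))$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then (4),

$$\mathrm{KL}(z\|w^+)\le\log\langle z,e^\xi\rangle-\langle z,\xi\rangle+2\eta\varepsilon_0\le\langle z,\xi^2\rangle+\frac{\delta^2}{32}<\frac{\delta^2}4 .$$

This contradicts $t\in\mathsf{Rej}$. ∎

### C.4 Proof of Lemma B.4

Let $D=D_{K+1}$. All sums over $t$ or $t'$ run over $\mathsf{Rej}$. By Lemma B.1 and the monotonicity of the envelope,

$$\sum_t\big(v_tv_t^\top+v_t'v_t'^\top\big)\preceq2\,\mathrm{diag}(D). \tag{14}$$

Each $v\in\{v_t,v_t'\}$ also satisfies $vv^\top\preceq\mathrm{diag}(D)$, that is,

$$\sum_yv(y)^2/D(y)\le1. \tag{15}$$

Define a seminorm on matrices by

$$N(X)=\sum_t\big(|\langle v_t',Xv_t\rangle|+\delta\|Xv_t\|_\infty+\delta\|Xv_t'\|_\infty\big),$$

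and put $Q=2M+2\delta\sqrt{KM}$. Since $M\le32\bar L$ and $K\delta^2\le16\bar L$, we have $Q\le110\bar L$ and $\sum_t\kappa_t\le N(A)+16\bar L$. It suffices to prove that $N(A)\le\gamma Q$.

*Case (b).* Let $X(y,y')=\langle f_y,h_{y'}\rangle$, with squared norms at most $g=\gamma_2(X)$. Write $f(v)=\sum_yv(y)f_y$, and define $h(v)$ in the same way. Applying (14) to each coordinate of $f$ gives

$$\sum_t\big(\|f(v_t)\|_2^2+\|f(v_t')\|_2^2\big)\le2gM,$$

and the same holds for $h$. We have $|\langle v',Xv\rangle|\le\|f(v')\|_2\|h(v)\|_2$ and $\|Xv\|_\infty\le\sqrt g\|h(v)\|_2$. By the Cauchy–Schwarz inequality,

$$N(X)\le2gM+\delta\sqrt g\sqrt{2K}\sqrt{2gM}=\gamma_2(X)\,Q. \tag{16}$$

*Case (a).* We have $A=\mathbb E[H-H^\top]$, where $H(y,y')=\mathbf 1\{F(y)>G(y')\}$. The vectors $v_t,v_t'$ are held fixed in this expectation. By convexity of $N$, it is enough to treat one realization of $(F,G)$.

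Make two copies of each response $y$: a row copy with value $F(y)$ and a column copy with value $G(y)$. Give each copy weight $D(y)$. Sort all copies by increasing value, with row copies first in ties. Then $H(y,y')=1$ exactly when the column copy of $y'$ precedes the row copy of $y$.

Cut this list greedily into nonempty consecutive blocks, extending each block as long as its weight stays at most $M/K$. Every block is a singleton or has weight at most $M/K$. Two consecutive blocks have total weight above $M/K$, and the whole list has weight $2M$. So there are at most $4K$ blocks.

Write $H=H_0+H_1$, where $H_0(y,y')$ indicates that the column copy of $y'$ lies in a strictly earlier block than the row copy of $y$. Number the blocks with $\ell=\lceil\log_24K\rceil$ bits. One number exceeds another exactly when some common prefix is followed by $1$ in the first and by $0$ in the second, and that prefix is unique. Thus $H_0(y,y')$ is an inner product of $0/1$ vectors indexed by prefixes, each with at most $\ell$ ones. So $\gamma_2(H_0)\le\ell$, and $N(H_0)\le\ell Q$ by (16).

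The matrix $H_1$ has entries in $\{0,1\}$ and is supported on pairs of copies in the same block. Such a block is not a singleton, so its weight is at most $M/K$. If $I$ is its set of rows or its set of columns, then

$$\sum_{y\in I}|v(y)|\le\sqrt{M/K}\,\Big(\sum_{y\in I}v(y)^2/D(y)\Big)^{1/2}.$$

Together with (15), this gives $\|H_1v\|_\infty\le\sqrt{M/K}$ for $v\in\{v_t,v_t'\}$. Summing over blocks and applying Cauchy–Schwarz gives $|\langle v_t',H_1v_t\rangle|\le M/K$. Hence $N(H_1)\le M+2\delta\sqrt{KM}\le Q$.

The same bounds hold for $H_0^\top$ and $H_1^\top$. Therefore

$$N(A)\le2(\ell+1)Q=2\lceil\log_28K\rceil Q\le\gamma Q.$$

*Case (c).* Using (14) twice,

$$\sum_t\langle v_t',Av_t\rangle^2\le\sum_{t,t'}\langle v_{t'}',Av_t\rangle^2\le4\sum_{y,y'}D(y)D(y')A(y,y')^2\le4M^2 .$$

By (15), $\|Av\|_\infty\le\|v\|_1\le\sqrt M$ for $v\in\{v_t,v'_t\}$. Thus $N(A)\le2M\sqrt K+2K\delta\sqrt M=\sqrt K\,Q\le\gamma Q$. ∎

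### C.5 Proof of Lemma B.5

We use the dual form of Grothendieck's inequality (see Linial and Shraibman, 2009). It states that every matrix with $\gamma_2\le1$ lies in $K_G\cdot\mathrm{conv}\{ss'^\top:s,s'\in\{\pm1\}^{\mathcal Y}\}$, where $K_G<2$. This convex hull contains $0$, so $A=\frac1{20}\mathbb E[ss'^\top]$ for some random sign vectors $s,s'$. By skew-symmetry,

$$A=\tfrac1{20}\mathbb E[C],\qquad C=\tfrac12(ss'^\top-s's^\top).$$

It remains to realize $C/20$ for fixed $s,s'$. Give $y$ the class $k(y)=0,1,2,3$ according as $(s_y,s'_y)$ is $(1,1)$, $(-1,1)$, $(-1,-1)$ or $(1,-1)$. Then $C(y,y')=\pm1$ if $k(y')-k(y)\equiv\pm1\pmod4$, and $C(y,y')=0$ otherwise.

Take four equally likely BT annotators $i=0,\dots,3$, with rewards

$$r^*_i(y)=1-\tfrac23\big((k(y)-i)\bmod4\big)\in[-1,1].$$

A reward difference $x$ produces the margin $\tanh(x/2)$. If $k(y')\equiv k(y)+1$, three annotators have reward difference $2/3$ and one has difference $-2$. If the classes are equal or opposite, the margins average to zero. The pooled margin matrix is therefore $mC$, where

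$$m=\tfrac14\big(3\tanh\tfrac13-\tanh1\big)=0.0507\ldots>\tfrac1{20}.$$

Mixing in an annotator with constant reward reduces it to $C/20$. ∎

### C.6 Proof of Lemma B.6

A skew-symmetric matrix of odd order is singular, and its null vector keeps $Jp+\sigma e_1$ away from zero. We show that the algorithm behaves almost the same in dimensions $d$ and $d+1$.

Condition on the algorithm's random seed and count its output as one more query. By Gram–Schmidt, and by padding if necessary, we may assume that it makes orthonormal queries $x_1,\dots,x_{T+1}$, receives $q_i=Jx_i$, and outputs $p=\sum_i\alpha_ix_i$. The event in the lemma then depends only on the transcript:

$$\Big\|\sum_i\alpha_iq_i+\sigma e_1\Big\|_2\ge\frac\sigma{10\sqrt{d+1}}. \tag{17}$$

Let $X_i=\mathrm{span}(x_1,\dots,x_i)$ and $U_i=X_i+\mathrm{span}(e_1,q_1,\dots,q_{i-1})$. The codimension $m_i$ of $U_i$ is at least $d-2(T+1)=50(T+1)$.

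By rotation invariance and induction, the compression of $J$ to $X_{i-1}^\perp$ is standard Gaussian given the first $i-1$ answers. Hence $q_i$ equals $-\sum_{k<i}\langle q_k,x_i\rangle x_k$ plus a standard Gaussian vector in $X_i^\perp$. In particular, its component in $U_i^\perp$ has a uniform direction and an independent length distributed as $\chi_{m_i}$.

Consider the modified process in which this length is distributed as $\chi_{m_i+1}$. With $\psi$ the digamma function, the symmetrized KL divergence between $\chi_m$ and $\chi_{m+1}$ is

$$\tfrac12\big(\psi(\tfrac{m+1}2)-\psi(\tfrac m2)\big)\le\tfrac12\big(\psi(\tfrac m2+1)-\psi(\tfrac m2)\big)=\tfrac1m .$$

By the chain rule, the KL divergence between the two transcripts is at most $1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

We now generate the modified process from a standard Gaussian skew-symmetric matrix $J'$ of order $d+1$. We build a linear isometry $\iota$ from a growing subspace of $\mathbb R^d$ into $\mathbb R^{d+1}$, starting from $\iota e_1=e_1$. At step $i$:

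1. Extend $\iota$ to $U_i$ by a rule that depends only on the past.
2. Write $J'\iota x_i=\iota k_i+n_i$, with $k_i\in U_i$ and $n_i\perp\iota U_i$.
3. Draw a uniform unit vector $\omega_i\in U_i^\perp$, and answer $q_i=k_i+\|n_i\|_2\,\omega_i$.
4. Extend $\iota$ by $\iota\omega_i=n_i/\|n_i\|_2$.

The conditioning argument above applies to $J'$. It shows that $k_i$ has the same conditional law as the $U_i$-component of the original answer. It also shows that $n_i$ is an independent standard Gaussian vector in a space of dimension $m_i+1$. So this procedure generates the modified process, and $\iota q_i=J'\iota x_i$ for all $i$.

Let $n$ be a unit null vector of $J'$. In the modified process,

$$\Big\|\sum_i\alpha_iq_i+\sigma e_1\Big\|_2=\|J'\iota p+\sigma e_1\|_2\ge\sigma|\langle n,e_1\rangle| .$$

Almost surely $n$ is unique up to sign, and by rotation invariance it spans a uniformly random line. A coordinate of a uniform unit vector in $\mathbb R^{d+1}$ has density at most $\sqrt{(d+1)/(2\pi)}$. Thus (17) fails with probability at most $0.2/\sqrt{2\pi}<0.08$ in the modified process, and at most $0.18$ in the original one. ∎

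## Appendix D Proof of the Lemma in Appendix C

*Proof of Lemma C.1.* Let $h_1$ and $h_2$ be the sums of $(\sqrt z-\sqrt w)^2$ over $S^c$ and over $S$, respectively. The Hellinger bound gives $h_1+h_2\le\mathrm{KL}(z\|w)\le\delta^2$.

On $S$ we have $z\le4(\sqrt z-\sqrt w)^2$, so $z(S)\le4h_2\le4\delta^2$. The vector $b^\circ=(z-w)\mathbf 1_S$ therefore satisfies $\|b^\circ\|_1^2/\delta^2\le16h_2$.

On $S^c$ we have $(z-w)^2\le9w(\sqrt z-\sqrt w)^2$. Since $w\le2D$, the vector $f=(z-w)\mathbf 1_{S^c}/D$ satisfies $\langle D,f^2\rangle\le18h_1$.

Take $\zeta^\circ=(V^\top f,\Sigma^{1/2}f,b^\circ)$. Then $\Gamma\zeta^\circ=Df+b^\circ=z-w$, and

$$\|\zeta^\circ\|^2=\langle D,f^2\rangle+\|b^\circ\|_1^2/\delta^2\le18\delta^2 .\qquad∎$$
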